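# Quantum Graph Convolutional Networks: Gradient Descent Guarantees from Few Parameters to the Global Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum graph convolutional networks (QGCNs) replace the weight matrix of a graph convolution by a circuit with $D$ angles. San Sebastian Sein *et al.* [1] bounded their gradient variance at initialization, on regular graphs and on average over random data. This work determines the loss that training reaches, up to polylogarithmic factors, on every graph and for every $D$ above a polylogarithm of the number of features $C$. The answer is an interpolation norm of the feature–label correlation matrix. Gradient descent from uniformly random angles attains it for a class of circuits containing the one used in the experiments of [1]. For all but an exponentially small fraction of rotations of the features, no circuit with $D$ angles does better. With $F$ classes, $\tilde\Theta(CF)$ angles are sufficient, and in the worst case necessary, to approach the global optimum.

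## 1 Introduction

Graph convolutional networks classify nodes by propagating features along edges and applying a trainable weight matrix. Liao, Zhang and Ferrie [2] proposed quantum versions in which the graph filter is block-encoded and the weights form a parameterized circuit.

San Sebastian Sein *et al.* [1] implemented the simplified (QSGC) and linear (QLGC) models and studied their trainability. For regular graphs on $N$ nodes with independent uniform features and labels, they place the expected gradient variance between $\Omega(N^{-1}C^{-1})$ and $O(C^{-1})$. The lower bound may require changing a gate. A random-overlap argument leads them to expect $\Theta(C^{-2}+N^{-1}C^{-1})$ for most circuits. Raj *et al.* [3] give a variance bound for a message-passing architecture.

Such bounds concern the starting point only. They do not control later gradients, and circuits with few parameters can have many poor local minima [4]. The closest convergence theorems need many parameters. You, Chakrabarti and Wu [5] treat eigensolvers with frozen Haar-random layers and a number of angles polynomial in the dimension and a spectral ratio. Wiedmann *et al.* [6] assume local surjectivity, which on $SU(C)$ requires $D\ge C^2-1$. Alimisis and Vandereycken [7] analyze a cost of the present form directly on the orthogonal group. None of these results covers the regime $D\ll C$ for which QGCNs were proposed.

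The contributions of this work are:

- A gradient lower bound for each fixed graph and dataset, with exponentially small failure probability (Theorem 1).
- A bound on the loss reached by gradient descent, valid also for $D\ll C$ (Theorem 2).
- A converse for arbitrary circuits that matches it up to polylogarithmic factors (Theorem 3).
- Convergence to a $(1-\varepsilon)$ fraction of the global optimum with $\tilde O(CF/\varepsilon^3)$ angles and no dependence on a condition number (Theorem 4).

Sec. 2 describes the model, Sec. 3 states and interprets the results, Sec. 4 counts circuit runs, and Sec. 5 concludes. Proofs are in Appendices A and B, and helper lemmas in Appendix C.

## 2 Quantum Graph Convolutional Networks

### 2.1 Data encoding and cost function

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Frobenius and operator norms. For vectors, $\|\cdot\|$ is the Euclidean norm.

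Let $\hat A$ be the normalized adjacency matrix of an undirected graph, and $f(\hat A)$ a real filter of norm at most one. The QSGC has $f(\hat A)=\hat A^p$. Features and labels are matrices $X,Y\in\mathbb R^{N\times C}$ of unit Frobenius norm, where $C=2^n\ge4$. The matrix $Y$ vanishes on unlabeled rows and outside its first $F$ columns. With amplitude encoding, the cost of [1] is

$$
\mathcal L(\theta)=-\mathrm{Re}\langle\psi_Y|f(\hat A)\otimes U(\theta)|\psi_X\rangle=-\mathrm{Re}\,\mathrm{Tr}\big(U(\theta)M\big),\qquad M=X^Tf(\hat A)Y. \tag{1}
$$

We assume $M\ne0$. It has at most $F$ nonzero singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put $s=\|M\|_1\le1$. The minimum of (1) over all unitaries is $-s$.

### 2.2 The ansatz

As in [1], the circuit is

$$
U(\theta)=\prod_{j=D}^{1}e^{-i\theta_jV_j}W_j, \tag{2}
$$

with Hermitian involutions $V_j$ and fixed unitaries $W_j$. Since $V_j^2=1$,

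$$
\partial_j\mathcal L(\theta)=\mathcal L(\theta+\tfrac\pi2e_j),\qquad \partial_j^2\mathcal L=-\mathcal L. \tag{3}
$$

Each derivative is therefore the mean of a $\pm1$-valued Hadamard test. Gradient descent starts from a uniform $\theta^0\in[-\pi,\pi)^D$ and iterates $\theta^{k+1}=\theta^k-h\nabla\mathcal L(\theta^k)$.

## 3 Trainability and Loss Bounds

### 3.1 Assumptions

The graph and the data are arbitrary. Except in Theorem 3, the $V_j$ are non-identity Pauli strings and the $W_j$ are Clifford gates. Moving the Clifford gates to the end turns the generators into Pauli strings $P_j=(W_j\cdots W_1)^\dagger V_j(W_j\cdots W_1)$.

We assume that the ansatz is **$m$-universal**: any $m$ consecutive $iP_j$ generate $\mathfrak{su}(C)$. The Strongly Entangling Layers ansatz [8] used in [1] satisfies this with $m=O(n^2)$ for its default entangling ranges (Lemma C.3).

The letter $c$ denotes a sufficiently large absolute constant that may change between occurrences. Subscripted constants are fixed and positive. Put $\nu=D/C$. The overhead $\beta=m^2n^{O(1)}$ is fixed in Appendix A.1; for Strongly Entangling Layers it is $\mathrm{polylog}(C)$.

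### 3.2 Bounds on the gradient and the trained loss

For $1\le r\le\mathrm{rank}\,M$, let $\mu_r^2=\sum_a\min(\sigma_a,\sigma_r)^2$. In particular $\mu_1=\|M\|_2$.

**Theorem 1 (gradient).** *For every such $r$ and every integer $1\le d\le\min\{Cr/100,\ D/\beta\}$,*

$$
\Pr\left[\frac1D\|\nabla\mathcal L(\theta^0)\|^2<\frac{\mu_r^2}{2^{11}C}\right]\le c_1e^{-c_2d}.
$$

The trained loss is governed by the interpolation norm

$$
\mathcal K_\nu(M)=\min_{M=M_1+M_2}\big(\|M_1\|_1+\sqrt\nu\,\|M_2\|_2\big),
$$

which depends only on the singular values of $M$.

**Theorem 2 (training).** *Let $0<\delta\le1/2$ and $\min\{C,D/\beta\}\ge c\log(1/\delta)$. With probability at least $1-\delta$, gradient descent with $h=1/(2CD)$ reaches, within $O(C^2D/s)$ steps, a point where*

$$
-\mathcal L\ \ge\ \frac{\mathcal K_\nu(M)}{c\sqrt\beta\,\log(2F)}.
$$

*The same holds with $\mathrm{poly}(C,D,1/s,1/\delta)$ shots per derivative, provided Gaussian noise of a suitable inverse-polynomial size is added to each update.*

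**Theorem 3 (converse).** *Fix any ansatz of the form (2), with arbitrary $V_j$ and $W_j$. Rotate all feature vectors by one Haar-random $\mathsf O\in SO(C)$, which replaces $M$ by $\mathsf OM$ and preserves $\mathcal K_\nu(M)$. With probability at least $1-e^{-D}$,*

$$
\sup_\theta|\mathcal L(\theta)|\le c\sqrt{\log(CD)}\ \mathcal K_\nu(M).
$$

With enough angles, the polylogarithmic loss in Theorem 2 can be removed.

**Theorem 4 (global optimum).** *Let $0<\varepsilon,\delta\le1/2$, and suppose that*

$$
C\ge\frac{cF}{\varepsilon^2\delta},\qquad D\ge\frac{CFm^2}{\varepsilon^3}\log^c\frac{CD}{\varepsilon\delta}.
$$

*Put $\eta=c_4\sqrt\varepsilon$ and $h=\eta/(\nu s)$. With probability at least $1-\delta$, gradient descent reaches $\mathcal L\le-(1-\varepsilon)s$ within $O(F\varepsilon^{-3/2})$ steps. Each derivative may carry an arbitrary error of size at most $\eta\varepsilon s/\sqrt{8CF}$.*

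The condition on $C$ can always be met by padding the feature register with $O(\log(1/\varepsilon\delta))$ qubits.

### 3.3 Interpreting the results

**Comparison with the variance bounds.** In the random model of [1], $M=N^{-1}\sum_jz_jy_j^T$, where $z_j$ is an average of unit feature vectors. There $\mathbb E\langle z_j,z_l\rangle=\Theta(1)$, and $\mathbb E\langle y_j,y_l\rangle=1/C$ for $j\ne l$. Hence

$$
\mathbb E\|M\|_2^2/C=\Theta(C^{-2}+N^{-1}C^{-1}).
$$

Theorem 1 with $r=1$ thus gives the scale expected in [1] as a lower bound on the mean squared derivative. It needs no regularity, averaging over data, or change of gate. Its class of circuits is narrower, and excludes for example the commuting IQP ansatz.

**Dependence on the number of angles.** For $m=\mathrm{polylog}(C)$, Theorems 2 and 3 agree up to $\mathrm{polylog}(CD)$. Their common scale is as follows.

| Number of angles | $\mathcal K_\nu(M)$ |
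|---|---|
| $D\le C$ | $\sqrt{D/C}\,\lVert M\rVert_2$ |
| $D\le CF$, with $F$ equal singular values | $s\sqrt{D/(CF)}$ |
| $D\ge CF$ | $s$ |

For $D\ll C$, training therefore reaches about $\sqrt D$ times the gradient scale of Theorem 1. For equal singular values and a typical orientation, a constant fraction of the optimum requires $\tilde\Omega(CF)$ angles. Up to logarithms, this is the size of the classical weight matrix.

**Why the gradient stays large.** By (3), the Laplacian of $\mathcal L$ is $-D\mathcal L$. Descent can therefore compress volume only slowly while $|\mathcal L|$ is small. By Theorem 1, the points with small gradient occupy an exponentially small volume. A typical trajectory cannot spend much time among them until the loss has fallen substantially.

### 3.4 Extending the results to trainable filters

The QLGC analysis of [1] uses convex combinations $\sum_{q=1}^pa_q\hat A^q$. These give $M=\sum_qa_qM_q$, where $M_q$ belongs to the QSGC of order $q$. Both $\mathcal K_\nu$ and the trace norm are convex, so they are largest at a single power. Training the $p$ QSGCs and keeping the best therefore gives Theorems 2 and 4 for the best convex filter. Theorem 3 holds for all convex filters at once, with $\max_q\mathcal K_\nu(M_q)$ and failure probability $pe^{-D}$.

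## 4 Note on Complexity

Theorem 2 uses $\mathrm{poly}(C,D,1/s,1/\delta)$ circuit runs. By Hoeffding's inequality, Theorem 4 uses $\tilde O(DCF^2\varepsilon^{-9/2}s^{-2})$.

These counts involve the graph only through $s$. Suppose the filter is non-negative with unit row sums, as for a QSGC on a regular graph. Let a fraction $\varphi$ of the nodes be labeled, and let each node have a normalized multi-hot feature vector with at least $\varphi'C$ ones. Testing $M$ against uniform unit vectors on the $C$ features and the $F$ classes gives

$$
s\ge\sigma_1\ge\sqrt{\varphi\varphi'/F}.
$$

For every such dataset, the number of runs for the whole training is bounded independently of $N$. The cost of data loading within one run is a separate matter, and no quantum speed-up is claimed.

## 5 Conclusion

The gradient variance analysis of QGCNs extends to a two-sided estimate of the trained loss, from polylogarithmically many angles up to the global optimum. The polylogarithmic factors are not optimized, so the results are asymptotic. They concern the overlap cost on the training labels. Generalization, nonlinear activations and joint training of quantum signal processing phases remain open here.

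# Appendix

## A Detailed trainability calculations

### A.1 Notation and tools

For Clifford circuits we absorb the final Clifford gate into $M$, which preserves its singular values. Define

$$
U_j=e^{-i\theta_{j-1}P_{j-1}}\cdots e^{-i\theta_1P_1},\qquad U=U_{D+1},\qquad Q_j=U_j^\dagger P_jU_j .
$$

Then $\partial_jU=-iUQ_j$. Write $\Re Z=(Z+Z^\dagger)/2$ and $\Im Z=(Z-Z^\dagger)/2i$. For Hermitian $B$, put

$$
\mathcal J_\theta B=(\mathrm{Tr}\,Q_jB)_{j\le D},\qquad q(B)=\frac{C\|B\|_2^2-(\mathrm{Tr}B)^2}{C^2-1}\le\frac{4\|B\|_2^2}{3C}.
$$

With this notation, $\nabla\mathcal L=-\mathcal J_\theta\,\Im(MU)$.

Lemma C.2 provides $b=m^2n^{O(1)}$ with the following two properties.

**(P1)** Let $R$ be a product of $k$ consecutive rotations with independent uniform angles. Consider a polynomial in the entries of $R$ and $\bar R$ whose coefficients have absolute sum $S$. Its mean differs from its Haar mean on $SU(C)$ by at most $2Se^{-k/b}$.

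**(P2)** Let $0<\eta\le1$, $w(\eta)=\lceil b\log(2C^5/\eta)\rceil$ and $j>w(\eta)$. Given the angles with index below $j-w(\eta)$, the mean of $(\mathrm{Tr}\,Q_jB)^2$ is within $\eta q(B)$ of $q(B)$, for every Hermitian $B$.

We fix $\beta$ to be a sufficiently large constant multiple of $bn$. We also use concentration of measure [9].

**(P3)** If $g$ is 1-Lipschitz for the Frobenius norm on $SU(C)$ or $SO(C)$, then $\Pr(|g-\mathbb Eg|\ge u)\le2e^{-Cu^2/c}$ under Haar measure.

### A.2 Proof of Theorem 1

Let $\tilde M$ be $M$ with its singular values capped at $\sigma_r$. Then $\|\tilde M\|_2=\mu_r$ and $\|\tilde M\|^2\le\mu_r^2/r$. Put $w=w(1)$. Fix an arithmetic progression $j_1<\dots<j_d$ of step $w$ in $(w,D/2]$. We use the real inner product $\mathrm{Re}\,\mathrm{Tr}(Z^\dagger Z')$ on matrices.

**Many independent directions.** The matrices $v_i=Q_{j_i}\tilde M/\mu_r$ are unit vectors. For a unit matrix $Z$, we have $\langle Z,v_i\rangle=\mathrm{Tr}(Q_{j_i}\Re(\tilde MZ^\dagger))/\mu_r$. By (P2), its conditional second moment is at most $3/(Cr)$.

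The conditioning determines $v_1,\dots,v_{i-1}$. The projection of $v_i$ onto their span therefore has conditional mean square at most $3d/(Cr)<1/32$. Call $i$ good if the squared projection is at most $1/2$. Each index fails with conditional probability at most $1/16$. Except with probability $2^d16^{-d/2}=2^{-d}$, there are thus $d'\ge d/2$ good indices.

The Gram matrix of the good vectors has trace $d'$, and determinant at least $2^{-d'}$ by Gram–Schmidt. Any $k$ of its eigenvalues have product at most $(d'/k)^k\le e^{d'/e}$. If more than half were below $1/16$, the determinant would be at most $(e^{1/e}/4)^{d'}<2^{-d'}$. Hence at least $k=\lceil d/4\rceil$ eigenvalues are at least $1/16$.

**Randomness of the second half.** Condition on the first $\lfloor D/2\rfloor$ angles, assuming the event above. Write $U=RU'$, where $U'$ contains these rotations. Then

$$
\partial_{j}\mathcal L=\mathrm{Re}\,\mathrm{Tr}(R\cdot iU'Q_{j}M),\qquad j\le D/2.
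$$

Since $MM^\dagger\succeq\tilde M\tilde M^\dagger$, the Gram matrix of the matrices $iU'Q_{j}M$ along the progression dominates $\mu_r^2$ times that of the $v_i$. A singular value decomposition gives orthonormal matrices $Z_1,\dots,Z_k$, independent of $R$, with

$$
\sum_{i=1}^d(\partial_{j_i}\mathcal L)^2\ge\frac{\mu_r^2}{16}\cdot\frac{k}{2C}\,\Xi,\qquad \Xi=\frac{2C}k\sum_{a=1}^k(\mathrm{Re}\,\mathrm{Tr}\,RZ_a)^2 .
$$

Under Haar measure, $\mathbb E\,\Xi=1$, and $\sqrt\Xi$ is $\sqrt{2C/k}$-Lipschitz. By (P3), $\|\sqrt\Xi-1\|_{L^{4t}}=O(\sqrt{t/k})$ for $t\geq1$. So $\mathbb E(\Xi-1)^{2t}\le8^{-2t}$ for $t=\lfloor c_0k\rfloor$, with $c_0$ small.

The coefficients of $\Xi-1$ have absolute sum at most $2C^3+1\le C^4$. By (P1) and $t\le D/\beta$, the actual circuit satisfies

$$
\Pr(\Xi\le\tfrac12)\le4^t\big(8^{-2t}+2C^{8t}e^{-D/(2b)}\big)\le3\cdot16^{-t}.
$$

The progression therefore contributes at least $d\mu_r^2/(256C)$ to $\|\nabla\mathcal L\|^2$, except with probability $p_0=2^{-d}+3\cdot16^{-t}$.

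**Summing over progressions.** Since $D\ge10wd$, the interval $(w,D/2]$ contains at least $D/(4d)$ disjoint progressions of this kind. By Markov's inequality, at least half of them make this contribution, except with probability $2p_0$. Their total is at least $2^{-11}\nu\mu_r^2$. ∎

### A.3 Proof of Theorem 2

It suffices to prove failure probability $O(\delta)$.

**The target level.** Put $\nu_0=\nu/\beta$ and, for a small constant $c_3$,

$$
\lambda=c_3\max_r\sqrt{\min(r,\nu_0)}\ \mu_r .
$$

For $a\le\min(\nu_0,\mathrm{rank}\,M)$, we have $a\sigma_a\le\sqrt a\,\mu_a\le\lambda/c_3$. If further singular values remain, the choice $r=\lfloor\nu_0\rfloor+1$ gives $\nu_0\sum_{a>\nu_0}\sigma_a^2\le(\lambda/c_3)^2$. Splitting $M$ after its first $\lfloor\nu_0\rfloor$ singular values yields

$$
\mathcal K_\nu(M)\le\sqrt\beta\,\mathcal K_{\nu_0}(M)\le\sqrt\beta\,(2+\log F)\lambda/c_3 .
$$

It is thus enough to reach $\mathcal L\le-\lambda$.

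Since $r\mu_r^2\le r\sigma_rs\le s^2$, we have $\lambda\le s$. Put $d_0=\min\{C,D/\beta\}$. Taking $r=1$ gives $\lambda^2\ge c_3^2d_0\|M\|_2^2/C$. As $d_0$ exceeds a large constant, this implies $\lambda\ge s/C$.

Now fix the maximizing $r$, and put

$$
d=\lfloor C\min(r,\nu_0)/100\rfloor,\qquad\gamma^2=2^{-11}\nu\mu_r^2 .
$$

Then $d\ge d_0/200$ and $D\lambda^2/\gamma^2=O(c_3^2d)$. By Theorem 1, the set $\mathcal B=\{\|\nabla\mathcal L\|<\gamma\}$ has uniform measure at most $c_1e^{-c_2d}$ on the torus.

**The initial loss.** By (P1) and (P3), for integers $1\le t\le D/\beta$,

$$
\mathbb E\,\mathcal L(\theta^0)^{2t}\le\Big(\frac{ct\|M\|_2^2}C\Big)^t+2(C\|M\|_2)^{2t}e^{-D/b}\le2\Big(\frac{ct\|M\|_2^2}C\Big)^t .
$$

Taking $t$ to be a small multiple of $d_0$ gives $\Pr(\mathcal L(\theta^0)>\lambda)\le\delta$.

**Volume contraction.** By (3), the Hessian $\nabla^2\mathcal L$ has trace $-D\mathcal L$ and entries bounded by $s$. So $\|h\nabla^2\mathcal L\|_2\le hDs\le1/2$, and $\Theta(\theta)=\theta-h\nabla\mathcal L(\theta)$ is a diffeomorphism of the torus. We use $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, together with $hDs^2\le\lambda$. Wherever $\mathcal L>-\lambda$, they give

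$$
\log\det(1-h\nabla^2\mathcal L)\ge hD\mathcal L-h^2D^2s^2\ge-2hD\lambda. \tag{4}
$$

Put $K=\lceil12\lambda/(h\gamma^2)\rceil=O(C^2D/s)$. Consider the iteration

$$
\theta^{k+1}=\Theta(\theta^k)+\varsigma z^k,
$$

with independent standard Gaussian vectors $z^k$ and $0\le\varsigma\le\delta/(CDK)$. Plain gradient descent is the case $\varsigma=0$.

Restrict the law of $\theta^k$ to the event that all earlier iterates have $\mathcal L>-\lambda$. Restriction and convolution do not increase the supremum of a density. By (4) and induction, this restricted law has density at most $e^{2khD\lambda}$ with respect to the uniform measure. For small $c_3$,

$$
2KhD\lambda\le24D\lambda^2/\gamma^2+1\le c_2d/2+1 .
$$

Hence the expected number of times $k<K$ at which $\theta^k\in\mathcal B$ and the target has not yet been reached is at most $Kc_1e^{1-c_2d/2}$.

**Progress.** The map $\Theta$ lowers $\mathcal L$ by at least $\frac h2\|\nabla\mathcal L\|^2$, because $h\|\nabla^2\mathcal L\|\le1$. Since $\|\nabla\mathcal L\|\le\sqrt D\,s$, the absolute changes in loss caused by the Gaussian terms have expected sum at most $K\varsigma Ds\le\delta\lambda$. That sum is at most $\lambda$, except with probability $\delta$.

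Suppose this bound holds, that $\mathcal L(\theta^0)\le\lambda$, and that the target is not reached by step $K$. Then at most $6\lambda/(h\gamma^2)\le K/2$ of the first $K$ iterates lie outside $\mathcal B$. By Markov's inequality, this has probability at most $2c_1e^{1-c_2d/2}\le\delta$.

**Finite shots.** Take $\varsigma=\delta/(CDK)$. With $S$ shots per derivative, the gradient error has mean norm at most $\sqrt{D/S}$. Two Gaussians of covariance $\varsigma^2I$ whose means differ by $x$ are at total variation distance at most $\|x\|/\varsigma$. The laws of the trajectories with exact and estimated gradients therefore differ by at most $Kh\sqrt{D/S}/\varsigma$. This is at most $\delta$ for polynomially large $S$. ∎

### A.4 Proof of Theorem 3

Let $M=M_1+M_2$ attain $\mathcal K_\nu(M)$. The first part contributes at most $\|M_1\|_1$ to $|\mathcal L|$.

For fixed $\theta$, the function $\mathsf O\mapsto\mathrm{Re}\,\mathrm{Tr}(U(\theta)\mathsf OM_2)$ has mean zero and is $\|M_2\|_2$-Lipschitz. Take a grid on the torus with spacing at most $1/(CD)$ and at most $(7CD)^D$ points. By (P3) and a union bound, with probability at least $1-e^{-D}$ this function has modulus at most $c\sqrt{\nu\log(CD)}\,\|M_2\|_2$ on the whole grid.

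Rounding $\theta$ to the grid changes $U$ by at most $1/C$ in operator norm. It changes the function by at most $\|M_2\|_1/C\le\sqrt\nu\,\|M_2\|_2$. ∎

## B Reaching the global optimum

Theorem 4 requires control of the direction of descent as well as its speed. We show that $\mathcal J_\theta/\sqrt\nu$ is nearly isometric on low-rank matrices throughout a ball around $\theta^0$.

### B.1 Restricted isometry for moving matrices

Liu [10] proved restricted isometry for independent Pauli measurements. Here the measurements are dependent, and the measured matrix varies with $j$. The proof combines a decomposition by scales as in [11], the online learner of [12], and martingale symmetrization [13, 14].

Let $\ell=\lceil\log_2D\rceil+1$. At each level $0\le k<\ell$, partition $\{1,\dots,D\}$ into consecutive intervals of length $2^k$, the last possibly shorter. A *family* assigns a Hermitian matrix $B_I$ to each interval at each level. Put

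$$
B_j=\sum_{I\ni j}B_I,\qquad\mathcal E=\sum_I\|B_I\|_1^2 .
$$

**Lemma B.1.** *Let $0<\eta,\delta\le1/2$, $L=\log(CD/\eta\delta)$ and $\Gamma=cb\eta^{-3}L^6$. With probability at least $1-\delta$, every family satisfies*

$$
\Big|\sum_j(\mathrm{Tr}\,Q_j(\theta^0)B_j)^2-\sum_jq(B_j)\Big|\le\eta\sum_jq(B_j)+\Gamma\mathcal E .
$$

*Proof.* It suffices to treat $\eta\le1/200$ and obtain $O(\eta)$ in place of $\eta$. Normalize $\mathcal E=1$, so that $\|B_j\|_1\le\sqrt\ell$. Put $w=w(\eta)=O(bL)$. The first $w$ indices contribute $O(w\ell)$, so we may assume $w<D$. Split the other indices into residue classes modulo $w$. All sums over $j$ below run over one fixed class.

Draw an independent copy $\theta'$ of $\theta^0$. Define $Q'_j$ like $Q_j$, but with the angles numbered $j-w,\dots,j-1$ taken from $\theta'$. Given all earlier angles of both copies, the pair $(Q_j,Q'_j)$ is exchangeable. Put $x_j=\mathrm{Tr}\,Q_jB_j$ and $x'_j=\mathrm{Tr}\,Q'_jB_j$.

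*Scales.* For $u=2^kD^{-1/2}\le\sqrt\ell$ with $k\ge0$, define

$$
\chi_u(x)=\min(x^2,4u^2)-\min(x^2,u^2).
$$

This function lies in $[0,3u^2]$, is $4u$-Lipschitz, and vanishes for $|x|\le u$. There are $O(L)$ scales, and $x^2=\min(x^2,1/D)+\sum_u\chi_u(x)$ for $|x|\le\sqrt\ell$.

*Predictions.* Fix $u$ and put $\alpha=\eta u/\ell$. For each interval $I$ we predict $B_I$ as $j$ runs through $I$. If $\|B_I\|_1\le\alpha$, we always predict zero. Otherwise choose $\tau=2^a\alpha$, with $a$ an integer, such that $\|B_I\|_1\le\tau\le2\|B_I\|_1$. Let $\phi(S)=\log\mathrm{Tr}(e^S+e^{-S})$. Start at $S=0$ and predict $\tau\nabla\phi(S)$, which is initially zero.

After predicting at $j$, test whether $|\mathrm{Tr}\,Q(\tau\nabla\phi(S)-B_I)|>\alpha$ for some $Q\in\{Q_j,Q_j'\}$. If so, pick one such $Q$ and add $\pm(\alpha/\tau)Q$ to $S$, with sign opposite to the error.

The Golden–Thompson inequality and Hoeffding's lemma give

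$$
\phi(S+Z)\le\phi(S)+\mathrm{Tr}\,Z\nabla\phi(S)+\|Z\|^2/2 .
$$

Each update therefore lowers $\phi(S)-\mathrm{Tr}(SB_I)/\tau$ by at least $\alpha^2/(2\tau^2)$. This potential is non-negative and starts at $\log2C$. Over all intervals, there are thus at most $T=8\log(2C)/\alpha^2$ updates.

Record each update by its index, level, exponent $a$, choice of $Q$, and sign. There are at most $e^{O(TL)}$ consistent lists of at most $T$ records. Each fixed list defines predictions $\hat B_j$, summed over the levels, that depend only on earlier pairs. Put $\hat x_j=\mathrm{Tr}\,Q_j\hat B_j$ and $\hat x'_j=\mathrm{Tr}\,Q'_j\hat B_j$. For the list produced by our family, $|\hat x_j-x_j|$ and $|\hat x_j'-x_j'|$ are at most $\eta u$ at every index without an update.

*Concentration.* For a fixed list, $y_j=\chi_u(\hat x_j)-\chi_u(\hat x_j')$ is conditionally symmetric. Since $\cosh x\le e^{x^2/2}$,

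$$
\mathbb E\exp\Big(\pm\frac\eta{u^2}\sum_jy_j-\frac{\eta^2}{2u^4}\sum_jy_j^2\Big)\le1 .
$$

Average these exponentials over lists, sum over signs and scales, and add one. The resulting variable $\mathcal M\ge1$ has mean $O(L)$, and every list satisfies

$$
\Big|\sum_jy_j\Big|\le\frac\eta{2u^2}\sum_jy_j^2+\frac{u^2}\eta\big(O(TL)+\log\mathcal M\big).
$$

Let $n_u$ count the numbers $x_j,x_j'$ of modulus at least $u/2$. For the list produced by the family, $\sum_jy_j^2\le9u^4(n_u+T)$. Replacing its predictions by the true values changes $\sum_jy_j$ by at most $4\eta u^2n_u+6u^2T$.

Now sum over scales, using

$$
u^2T=O(L^3/\eta^2),\qquad\sum_uu^2\le2\ell,\qquad\sum_uu^2n_u\le6\sum_j(x_j^2+x_j'^2).
$$

For every normalized family this gives

$$
\Big|\sum_j(x_j^2-x_j'^2)\Big|\le54\eta\sum_j(x_j^2+x_j'^2)+O(L^5/\eta^3)+\frac{2\ell}\eta\log\mathcal M. \tag{5}
$$

By Markov's inequality, with probability at least $1-\delta$ over $\theta^0$, we have $\log\mathbb E_{\theta'}\mathcal M=O(L)$ for all residue classes. Fix such a $\theta^0$ and any family, and average (5) over $\theta'$ using Jensen's inequality. By (P2), $\mathbb E_{\theta'}x_j'^2$ is within $\eta q(B_j)$ of $q(B_j)$. Rearranging and adding the $w$ classes proves the lemma. ∎

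### B.2 Isometry throughout a ball

**Proposition B.2.** *Assume the event of Lemma B.1, with $\eta\le1/10$, $2F\le\eta C$ and $2F\Gamma\le\eta\nu$. Put $\rho^2=\eta/(8\Gamma\ell)$. Let $\theta,\theta'$ be within distance $\rho$ of $\theta^0$, and let $B,B'$ be Hermitian with rank at most $2F$ and unit Frobenius norm. Then $\|\mathcal J_\theta B\|^2\le2\nu$, and*

$$
\big|\nu^{-1}\langle\mathcal J_\theta B,\mathcal J_{\theta'}B'\rangle-\mathrm{Tr}BB'\big|\le O(\eta)+3\sqrt\nu\,\|\theta-\theta'\| .
$$

*Moreover, each $U_j$ is $\sqrt{2\nu}$-Lipschitz on this ball in operator norm.*

*Proof.* Let $\Lambda$ be the supremum of $\|\mathcal J_\theta B\|^2$ over such $\theta$ and $B$. Put $\xi=\theta-\theta^0$, $G_j=U_j(\theta^0)^\dagger U_j(\theta)$ and $B_j=G_jBG_j^\dagger$. Then

$$
\mathrm{Tr}\,Q_j(\theta)B=\mathrm{Tr}\,Q_j(\theta^0)B_j,\qquad G_{j+1}=e^{-i\xi_jQ_j(\theta^0)}G_j .
$$

For $j<j'$, let $\xi'$ be $\xi$ restricted to $[j,j')$. Put $G(t)=U(\theta^0)^\dagger U(\theta^0+t\xi')$. The path $G(t)B_jG(t)^\dagger$, $0\le t\le1$, joins $B_j$ to $B_{j'}$. Its speed in trace norm is $\|[H_t,B_j]\|_1$, where $H_t=\sum_a\xi'_aQ_a(\theta^0+t\xi')$. By duality, with $Z$ ranging over Hermitian contractions,

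$$
\|[H_t,B_j]\|_1=\max_Z\big\langle\xi',\mathcal J_{\theta^0+t\xi'}(i[B_j,Z])\big\rangle\le2\sqrt{2\Lambda}\,\|\xi'\| .
$$

Indeed, $i[B_j,Z]$ has Frobenius norm at most 2 and splits into two orthogonal Hermitian parts of rank at most $2F$. Thus $\|B_{j'}-B_j\|_1^2\le8\Lambda\|\xi'\|^2$.

Assign $B$ to the top interval. To every other interval $I$, with parent $I^+$, assign $B_{\min I}-B_{\min I^+}$. This family sums to $(B_j)$. On each level the ranges $[\min I^+,\min I)$ are disjoint, so

$$
\Gamma\mathcal E\le\Gamma(2F+8\ell\rho^2\Lambda)\le\eta\nu+\eta\Lambda .
$$

Lemma B.1 gives $\Lambda\le\frac43(1+\eta)\nu+\eta\nu+\eta\Lambda$. Hence $\Lambda\le2\nu$ and $\Gamma\mathcal E\le3\eta\nu$.

Testing on rank-one projectors gives $\|\sum_jz_jQ_j(\theta)\|\le\sqrt{2\nu}\,\|z\|$ for every real vector $z$. This proves the Lipschitz claim.

Finally, apply Lemma B.1 to the sum and the difference of the families for $(\theta,B)$ and $(\theta',B')$. Since $|\mathrm{Tr}B\,\mathrm{Tr}B'|\le2F\le\eta C$, polarization gives

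$$
\nu^{-1}\langle\mathcal J_\theta B,\mathcal J_{\theta'}B'\rangle=\frac1D\sum_j\mathrm{Tr}B_jB_j'+O(\eta).
$$

Each $\mathrm{Tr}B_jB'_j$ is within $2\|U_j(\theta)-U_j(\theta')\|$ of $\mathrm{Tr}BB'$, which completes the proof. ∎

### B.3 Proof of Theorem 4

Write $M=\mathsf L\Sigma\mathsf R^\dagger$, with $C\times F$ isometries $\mathsf L,\mathsf R$ and diagonal $\Sigma\succeq0$. Put $Z=\mathsf R^\dagger U\mathsf L$. For an $F\times F$ matrix $T$, let $B_T=\Im(\mathsf LT\mathsf R^\dagger U)$, which has rank at most $2F$. Then

$$
\nabla_\theta\,\mathrm{Re}\,\mathrm{Tr}(TZ)=\mathcal J_\theta B_T,\qquad 2\,\mathrm{Tr}B_TB_{T'}=\mathrm{Re}\,\mathrm{Tr}(T^\dagger T'-TZT'Z). \tag{6}
$$

Let $g=\|B_\Sigma\|_2\le s$ and $\Delta=\mathcal L+s$. Write $\Sigma Z=H+iS$ with $H,S$ Hermitian. Let $\Phi$ be the sum of the moduli of the negative eigenvalues of $H$. Keeping $\Phi$ small will keep the trajectory away from poor saddle points.

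**Two inequalities.** Let $H$ have eigenvalues $h_a$ and orthonormal eigenvectors $v_a$. Put $s_a=\|\Sigma v_a\|$. Since $\|Z\|\le1$, we have $|h_a|\le s_a$, and also $s\le\sum_as_a$. By (6),

$$
2g^2=\mathrm{Tr}(\Sigma^2-H^2+S^2)\ge\sum_a(s_a-|h_a|)^2 .
$$

As $\Delta=s-\sum_ah_a$, the Cauchy–Schwarz inequality gives

$$
\Delta\le\sqrt{2F}\,g+2\Phi. \tag{7}
$$

Next let $\Pi$ be the negative spectral projector of $H$, and take $T=\Pi\Sigma$. By (6),

$$
2\,\mathrm{Tr}B_TB_\Sigma=\mathrm{Tr}\,\Pi(\Sigma^2-H^2+S^2)\ge\mathrm{Tr}\,\Pi(\Sigma^2-H^2+S\Pi S)=2\|B_T\|_2^2. \tag{8}
$$

**Initialization.** By (P1), $\mathbb E|Z_{aa'}|^2\le2/C$. Also $\Phi\le\|\Sigma Z\|_1\le\sum_a\sigma_a\|e_a^TZ\|$, so $\mathbb E\Phi^2\le2s^2F/C$. With probability at least $1-\delta/2$, initially $\Phi\le\varepsilon s/8$.

Assume this, and the event of Lemma B.1 with failure probability $\delta/2$. The hypotheses of the theorem imply those of Proposition B.2, as well as

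$$
32\sqrt{F/(\varepsilon\nu)}\le\rho/2. \tag{9}
$$

**One step.** Interpolate the iterates linearly, giving each step duration $\eta/s$. Let $\zeta^k$ be the gradient error and $g_k$ the value of $g$ at $\theta^k$. Call step $k$ *regular* if

$$
\|\theta^k-\theta^0\|\le\rho/2\qquad\text{and}\qquad\|\zeta^k\|\le\eta\sqrt\nu\,g_k .
$$

During a regular step, $\dot\theta=\nu^{-1}(\mathcal J_{\theta^k}B_\Sigma(\theta^k)-\zeta^k)$, so $\|\dot\theta\|\le2g_k/\sqrt\nu$. The step has length at most $2\eta g_k/(s\sqrt\nu)\le2\eta/\sqrt\nu$, and stays in the ball by (9). By the Lipschitz bound, $B_\Sigma$ changes by at most $3\eta g_k$ in Frobenius norm. In particular $g\ge g_k/2$ throughout the step.

Proposition B.2 now gives, for every fixed $T$,

$$
\Big|\frac{d}{dt}\mathrm{Re}\,\mathrm{Tr}(TZ)-\mathrm{Tr}B_TB_\Sigma\Big|\le\omega g\|B_T\|_2,\qquad\omega=O(\eta). \tag{10}
$$

Choose $c_4$ small enough that $\eta\le1/10$ and $\omega^2\le\varepsilon/8$.

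**A run of regular steps.** Taking $T=\Sigma$ in (10) gives $\dot\Delta\le-g^2/2$. Since $0\le\Delta\le2s$, it follows that $\int g^2\,dt\le4s$.

The function $\Phi$ is Lipschitz in time. It is the maximum of $-\mathrm{Re}\,\mathrm{Tr}(\Pi\Sigma Z)$ over projectors $\Pi$, so almost everywhere its derivative can be computed with the maximizer held fixed. By (8) and (10) with $T=\Pi\Sigma$,

$$
\dot\Phi\le-\|B_T\|_2^2+\omega g\|B_T\|_2\le\omega^2g^2/4 .
$$

Thus $\Phi\le\varepsilon s/4$ throughout the run.

While $\Delta>\varepsilon s$, inequality (7) gives $g\ge\Delta/\sqrt{8F}$, and so $\dot\Delta\le-\Delta^2/(16F)$. This can last for time at most $t_*=16F/(\varepsilon s)$. The distance traveled meanwhile is at most

$$
\frac4{\sqrt\nu}\int g\,dt\le\frac4{\sqrt\nu}\sqrt{4st_*}\le\rho/2,
$$

by (9). Also $g\ge\varepsilon s/\sqrt{8F}$, so the permitted derivative errors satisfy $\|\zeta^k\|\le\eta\sqrt\nu\,g_k$.

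By induction, every step is regular until an iterate has $\Delta\le\varepsilon s$. This takes at most $1+t_*s/\eta=O(F\varepsilon^{-3/2})$ steps. ∎

## C Helper lemmas

### C.1 A spectral gap in every representation

Let $\pi$ be a finite-dimensional unitary representation of $SU(C)$. For a non-identity Pauli string $P$, let $\Pi_P=\mathbb E_\theta\,\pi(e^{-i\theta P})$. This is the orthogonal projector onto the vectors fixed by that circle. The constant gap below is due to Baer and Haah [15]. We include a proof, using Knabe's squaring argument [16].

**Lemma C.1.** *Let $v$ be a unit vector orthogonal to all invariant vectors. Then $\|\pi(e^{-i\theta P})v-v\|\ge1/4$ for some $P$ and $\theta$.*

*Proof.* Put $E_P=1-\Pi_P$ and $H=\sum_PE_P$, summing over the $C^2-1$ non-identity strings. The kernel of $H$ is the invariant subspace.

Each anticommuting pair lies in a unique triple $\mathcal T=\{P,P',\pm iPP'\}$, which generates a copy of $SU(2)$. In half-integer spin, its three projectors $\Pi_P$ vanish. In integer spin $l\ge1$, they project onto the zonal harmonics about three orthogonal axes. The pairwise inner products equal the value at zero of the $l$-th Legendre polynomial, which lies in $[-1/2,3/8]$. So the three projectors sum to an operator of norm at most $7/4$.

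Consequently $H_{\mathcal T}=\sum_{P\in\mathcal T}E_P$ satisfies $H_{\mathcal T}^2\succeq\frac54H_{\mathcal T}$. Commuting strings give $E_PE_{P'}\succeq0$, and each string lies in $C^2/4$ triples. Therefore

$$
H^2\succeq\sum_{\mathcal T}(H_{\mathcal T}^2-H_{\mathcal T})\succeq\frac{C^2}{16}H .
$$

It follows that $\sum_P\|E_Pv\|^2\ge C^2/16$, so $\|E_Pv\|\ge1/4$ for some $P$. Since $E_Pv$ is the average of $v-\pi(e^{-i\theta P})v$, the claim follows. ∎

### C.2 Mixing of universal circuits

**Lemma C.2.** *Every $m$-universal ansatz satisfies (P1) and (P2) with $b=m^2n^{O(1)}$.*

*Proof.* Consider $m$ consecutive generators, renumbered $P_1,\dots,P_m$. Label Pauli strings up to sign by vectors in $\mathbb F_2^{2n}$. Conjugation by $(1-iP_a)/\sqrt2$, a rotation generated by $P_a$, acts on labels as a symplectic transvection $\tau_a$.

By universality, every non-identity string is proportional to a nested commutator of the $P_a$. Its label is therefore the image of a generator's label under a product of the $\tau_a$. So the group generated by the $\tau_a$ contains every transvection, and equals $Sp_{2n}(2)$.

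Eberhard [17, Theorem 1.2] proves that, for $n\ge2$, this group has diameter $n^{O(1)}$ with respect to any generating set containing a transvection. Conjugating a rotation about $P_1$ therefore writes any Pauli rotation as a product of at most $J=n^{O(1)}$ rotations about the $P_a$.

Take $v$ as in Lemma C.1. Put $v_0=v$, $v_a=\Pi_{P_a}v_{a-1}$ and

$$
\kappa=1-\|v_m\|^2=\sum_a\|v_a-v_{a-1}\|^2 .
$$

Then $\|v-v_a\|\le\sqrt{m\kappa}$. Rotations about $P_a$ fix $v_a$, so they move $v$ by at most $2\sqrt{m\kappa}$. Lemma C.1 gives $2J\sqrt{m\kappa}\ge1/4$, that is, $\kappa\ge1/(64mJ^2)$.

Applying this to successive blocks gives, for a product $R$ of $k$ rotations,

$$
\|\mathbb E\,\pi(R)-\mathbb E_{\rm Haar}\,\pi\|\le2e^{-k/b},\qquad b=128m^2J^2 .
$$

Every monomial is a matrix entry of some $R^{\otimes t}\otimes\bar R^{\otimes t'}$. This proves (P1).

For (P2), we may assume $B$ is traceless. After conditioning, $(\mathrm{Tr}\,Q_jB)^2=(\mathrm{Tr}\,R^\dagger P_jRB')^2$, where $R$ contains $w(\eta)$ rotations and $B'$ is a fixed unitary conjugate of $B$. The coefficients of this polynomial have absolute sum at most $C^4\|B\|_2^2$. Its Haar mean is $q(B)\ge\|B\|_2^2/C$. Now apply (P1). ∎

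### C.3 Strongly Entangling Layers

Each layer applies $Z$, $Y$ and $Z$ rotations to every qubit, followed by a ring of CNOT gates. In the default schedule, the ring of range one occurs at least once in every $n$ layers.

**Lemma C.3.** *Any such schedule is $m$-universal with $m=O(n^2)$.*

*Proof.* The range-one ring $R$ applies CNOT$(1,2)$, …, CNOT$(n-1,n)$, CNOT$(n,1)$ in this order. Its input bits $x$ and output bits $y$ satisfy $x_1=y_1+y_n$ and $x_a=y_{a-1}+y_a$ for $3\le a\le n$. Hence $RZ_1R^\dagger=Z_1Z_n$ and $RZ_aR^\dagger=Z_{a-1}Z_a$ for these $a$.

Up to a common conjugation, the two rotation layers adjacent to $R$ therefore contain every single-qubit $Y$ and $Z$, together with $ZZ$ couplings along the spanning path $2,3,\dots,n,1$. These generate $\mathfrak{su}(C)$. Any $3n(n+3)$ consecutive rotations contain such a pair of layers. ∎
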